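\documentclass[aps,prresearch,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eqd}{\overset{\mathrm{d}}{=}}

\begin{document}

\title{Level spacings of small non-Hermitian Gaussian random matrices from phase invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Transposition symmetry divides non-Hermitian random matrices into the classes A, AI$^\dag$, and AII$^\dag$. For the Gaussian ensembles with two distinct eigenvalues, Hamazaki, Kawabata, Kura, and Ueda proved that one Bessel-function formula gives the level-spacing distribution in all three classes. Here we give a short, elementary proof of their formula, including its constants. The squared difference of the eigenvalues has a rotation-invariant distribution, and its imaginary part is an inner product of two independent Gaussian vectors. These two facts determine the distribution in one line, and one substitution then gives the Bessel function. The proof also shows that the spacing is distributed, up to scale, as the geometric mean of two independent Hermitian two-level spacings. We do not address the conjectured universality for large matrices.
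\end{abstract}

\maketitle

\section{Introduction}

Matrices with only two distinct eigenvalues are the simplest setting in which symmetry affects spectral statistics. In Dyson's three Hermitian classes~\cite{Dyson}, the spacing of such a Gaussian matrix is proportional to the length of a real Gaussian vector with $f=2$, $3$, or $5$ components, and the Wigner surmises follow at once. Without Hermiticity the components are complex. The squared spacing is then proportional to $|z_1^2+\dots+z_f^2|$, whose distribution is less evident because the terms can cancel.

Ginibre found the joint eigenvalue density for complex Gaussian matrices without symmetry~\cite{Ginibre}, and Grobe and Haake used small matrices to study cubic level repulsion~\cite{Grobe}. Hamazaki, Kawabata, Kura, and Ueda~\cite{HKKU} then found that transposition symmetry changes the spacing distribution. For large matrices they gave numerical evidence and conjectured universality. The theorem that they prove is an exact formula for small Gaussian matrices, Eq.~\eqref{main} below. Their proof passes to two radii and an angle, integrates a delta function, and changes variables again to evaluate a double integral. It then identifies the remaining integral through the modified Bessel equation and its boundary behavior.

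Other work reaches the same distributions. Jaiswal, Pandey, and Prakash~\cite{Jaiswal} also reduced the problem to a sum of squares and gave the answers for $f=2$ and $3$. Xiao, Chen, and Ryu~\cite{Xiao} recently obtained the joint eigenvalue densities for every matrix size from the integrability of the Calogero model. Their result contains the small-matrix formula, but needs much more machinery. One could also start from the distribution of $|\mathbf{z}^T\mathbf{z}|$ on the complex unit sphere, which is used in Refs.~\cite{Fyodorov,AFS}. This amounts to quoting the angular part of the integration.

In this paper we prove the formula without any such integration. Because the ensemble is invariant under $H\to e^{i\theta}H$, it is enough to know the \emph{imaginary part} of $z_1^2+\dots+z_f^2$, and this is Gaussian once the real parts of the $z_j$ are fixed. We use only the Gaussian characteristic function, the chi-squared density, and the fact that a characteristic function determines a distribution. The general formula needs no property of the Bessel function beyond its defining integral.

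The probabilistic ingredients are classical. Recovering a distribution from its projections is the idea of Cram\'er and Wold~\cite{CW}. The distribution of a Gaussian inner product goes back at least to Wishart and Bartlett~\cite{WB}; see Mattei~\cite{Mattei} for its treatment as a Gaussian variable with random variance. The $K$-distribution of Jakeman and Pusey~\cite{JP} was written as a gamma mixture of Rayleigh distributions by Ward~\cite{Ward}, and our last step is that computation. The reduction to a sum of squares is from Refs.~\cite{HKKU,Jaiswal}, and we verify it again for completeness. Phase invariance itself is well known (see, e.g., Ref.~\cite{Kawabata26}). Our contribution is to use it to replace the integration of Ref.~\cite{HKKU} by the single line~\eqref{oneline}. We know of no earlier derivation of the spacing formula by this route.

Section~\ref{sec2} defines the ensembles. Section~\ref{sec3} states the formula and the identity behind it, and draws some consequences. Section~\ref{sec4} concludes. The complete proof is in Appendix~\ref{app}.

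\section{Symmetry classes and Gaussian ensembles}\label{sec2}

We use the class names of Ref.~\cite{KSUS} and the ensembles of Ref.~\cite{HKKU}. In each class, $H$ ranges over the complex $n\times n$ matrices that obey the constraint in Table~\ref{tab}, with distribution
\begin{equation}\label{gauss}
P(H)\,dH\propto e^{-\beta\Tr H^\dag H}\,dH,\qquad \beta>0,
\end{equation}
where $dH$ is the flat measure. Almost surely $H$ has exactly two distinct eigenvalues $E_\pm$, each of which is doubly degenerate in class AII$^\dag$. The normalized level spacing is
\begin{equation}\label{sdef}
s=\frac{|E_+-E_-|}{\E|E_+-E_-|},
\end{equation}
where $\E$ denotes expectation.

\begin{table}[h]
\caption{The three small-matrix ensembles. Here $\Sigma^y=\sigma^y\otimes I_2$, where $\sigma^y$ is the second Pauli matrix, and $f$ is the number of complex parameters in the traceless part of $H$.}
\label{tab}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
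\hline\hline
Class & Constraint & $n$ & $f$ & Ensemble of $(H+H^\dag)/2$\\
\hline
AI$^\dag$ & $H=H^T$ & 2 & 2 & orthogonal (GOE)\\
A & none & 2 & 3 & unitary (GUE)\\
AII$^\dag$ & $H=\Sigma^yH^T\Sigma^y$ & 4 & 5 & symplectic (GSE)\\
\hline\hline
\end{tabular}
\end{table}

\section{Level-spacing distributions of small matrices}\label{sec3}

\subsection{The Bessel formula}

Call a complex Gaussian variable \emph{standard} if its density is $\pi^{-1}e^{-|z|^2}$. For an integer $f\ge1$, take independent standard variables $z_1,\dots,z_f$ and put
\begin{equation}\label{Xdef}
X_f=z_1^2+\dots+z_f^2,\qquad R=|X_f|^{1/2}.
\end{equation}
The modified Bessel function is defined, for $x>0$, by
\begin{equation}\label{Kdef}
K_\nu(x)=\frac12\int_{-\infty}^{\infty}e^{\nu y-x\cosh y}\,dy .
\end{equation}

\medskip
\noindent\textbf{Theorem} (Hamazaki, Kawabata, Kura, and Ueda~\cite{HKKU}).
\emph{For each Gaussian ensemble in Table~\ref{tab} and every $\beta>0$, the spacing $s$ is distributed as $R/\E R$. For every integer $f\ge1$, the density of $R/\E R$ on $s>0$ is}
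\begin{equation}\label{main}
p_f(s)=\frac{(C_fs)^{f+1}}{\mathcal{N}_f}\,K_{f/2-1}\bigl((C_fs)^2\bigr),
\end{equation}
\emph{where}
\begin{equation}\label{const}
C_f=\E R=\frac{\Gamma(1/4)\,\Gamma(f/2+1/4)}{2\sqrt2\,\Gamma(f/2)},\qquad
\mathcal{N}_f=\frac{2^{f/2-2}\,\Gamma(f/2)}{C_f}.
\end{equation}
\medskip

This is the formula derived in Appendix~B of Ref.~\cite{HKKU}. The exponent $3$ that replaces $f+1$ in the general formula in the main text of the arXiv version is a misprint. With $K_{1/2}(x)=\sqrt{\pi/(2x)}\,e^{-x}$ and $K_{3/2}(x)=(1+1/x)K_{1/2}(x)$, the three cases are
\begin{equation}
\begin{aligned}
\text{AI}^\dag:&\quad p_2(s)=2C_2^4s^3K_0(C_2^2s^2), & C_2&=\Gamma(1/4)^2/(8\sqrt2),\\
\text{A}:&\quad p_3(s)=2C_3^4s^3e^{-C_3^2s^2}, & C_3&=3\sqrt\pi/4,\\
\text{AII}^\dag:&\quad p_5(s)=\tfrac23C_5^4s^3(1+C_5^2s^2)e^{-C_5^2s^2},\quad & C_5&=7\sqrt\pi/8 .
\end{aligned}
\end{equation}

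The proof in Appendix~\ref{app} rests on the identity in distribution
\begin{equation}\label{key}
X_f\eqd2\sqrt{T}\,w,\qquad T=\sum_{j=1}^f(\operatorname{Re}z_j)^2,
\end{equation}
where $w$ is a standard complex Gaussian variable independent of the $z_j$.

\subsection{Relation to Hermitian matrices}

The remarks in this subsection and the next are consequences of the proof and are not used in it.

In the coordinates of Eq.~\eqref{param}, taking the Hermitian part of $H$ replaces each $z_j$ by its real part. The spacing of $(H+H^\dag)/2$ is therefore $2\sqrt T$. Moreover, $|w|^2$ has the distribution that $T$ has for $f=2$. Taking absolute values and square roots in Eq.~\eqref{key} gives
\begin{equation}\label{geo}
s\eqd\frac{\sqrt{s_{\mathrm H}\,s_{\mathrm O}}}{\E\sqrt{s_{\mathrm H}\,s_{\mathrm O}}}.
\end{equation}
Here $s_{\mathrm H}$ follows the Wigner surmise of the Hermitian ensemble in the last column of Table~\ref{tab}, and $s_{\mathrm O}$ is independent and follows the GOE surmise. Thus the symmetry class enters only through the Hermitian factor $s_{\mathrm H}$.

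\subsection{Level repulsion and variance}

By Eq.~\eqref{density}, the density of $R$ is $r^3\,\E[T^{-1}e^{-r^4/(4T)}]$. The factor $r^3$ comes from $w$ and is common to all classes. As $r\to0$, the expectation increases to $\E[T^{-1}]$, which equals $2/(f-2)$ for $f>2$ and diverges for $f=2$. In the latter case we use $K_0(x)\sim\log(1/x)$. Hence, as $s\to0$,
\begin{equation}
p_f(s)\sim\frac{2C_f^4}{f-2}\,s^3\quad(f>2),\qquad p_2(s)\sim4C_2^4s^3\log(1/s).
\end{equation}

By the moment formula~\eqref{moments}, the variance $v_f$ of $R/\E R$ satisfies
\begin{equation}
1+v_f=\frac{\Gamma(3/2)}{\Gamma(5/4)^2}\,\frac{\Gamma(a)\,\Gamma(a+1/2)}{\Gamma(a+1/4)^2},\qquad a=\frac f2 .
\end{equation}
The logarithmic derivative of the right-hand side in $a$ is $\psi(a)+\psi(a+\frac12)-2\psi(a+\frac14)$. This is negative because $\psi=\Gamma'/\Gamma$ is strictly concave on $(0,\infty)$. So $v_f$ decreases strictly with $f$, which gives the ordering $\text{AI}^\dag>\text{A}>\text{AII}^\dag$ of the variances noted in Ref.~\cite{HKKU}.

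\section{Conclusion}\label{sec4}

For Gaussian matrices with two distinct eigenvalues in classes A, AI$^\dag$, and AII$^\dag$, phase invariance reduces the spacing distribution to a Gaussian average of the exponential of a linear function. This gives the Bessel formula, its constants, and the factorization~\eqref{geo} by one argument for all three classes. The argument relies on the squared eigenvalue difference being a quadratic form in the matrix entries. That fails for three or more distinct eigenvalues, so the argument does not settle the large-matrix conjecture of Ref.~\cite{HKKU}.

\appendix

\section{Proof of the theorem}\label{app}

\subsection{Reduction to a sum of squares}

Put
\[
M=\begin{pmatrix}z_1&z_2-iz_3\\ z_2+iz_3&-z_1\end{pmatrix},\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
The constraint of class AII$^\dag$ says that the diagonal $2\times2$ blocks are transposes of each other and that the off-diagonal blocks are antisymmetric. So each matrix in Table~\ref{tab} can be written uniquely as $H=z_0I+\tilde H$, with $z_0,\dots,z_f\in\mathbb{C}$ and
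\begin{equation}\label{param}
\tilde H=M\big|_{z_3=0}\ \ (\text{AI}^\dag),\qquad
\tilde H=M\ \ (\text{A}),\qquad
\tilde H=\begin{pmatrix}M&(z_4-iz_5)J\\-(z_4+iz_5)J&M^T\end{pmatrix}\ \ (\text{AII}^\dag).
\end{equation}
In each case $\Tr H^\dag H=n\sum_{j=0}^f|z_j|^2$. Rescaling $H$ does not change $s$, so we may take $\beta=1/n$. The $z_j$ are then independent and standard.

From $M^2=(z_1^2+z_2^2+z_3^2)I$, $J^2=-I$, and $MJ+JM^T=JM+M^TJ=0$, we get $\tilde H^2=X_fI$. Since $\Tr\tilde H=0$, the eigenvalues of $H$ are $z_0\pm\sqrt{X_f}$ with equal multiplicities. Hence $|E_+-E_-|=2R$ and $s=R/\E R$.

\subsection{Derivation of Eq.~(\ref{key})}

Now let $f\ge1$ be arbitrary. Write $(z_1,\dots,z_f)=\mathbf{u}+i\mathbf{v}$ with real vectors $\mathbf{u}$ and $\mathbf{v}$, so that $T=\|\mathbf{u}\|^2$ and $\im X_f=2\,\mathbf{u}\cdot\mathbf{v}$. The two vectors are independent, and $\E e^{i\mathbf{a}\cdot\mathbf{v}}=e^{-\|\mathbf{a}\|^2/4}$ for every $\mathbf{a}\in\mathbb{R}^f$.

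Multiplying all the $z_j$ by $e^{i\theta/2}$ preserves their joint distribution and multiplies $X_f$ by $e^{i\theta}$. Hence $kX_f\eqd|k|X_f$ for every $k\in\mathbb{C}$, and
\begin{equation}\label{oneline}
\E\,e^{i\im(kX_f)}
=\E\,e^{2i|k|\,\mathbf{u}\cdot\mathbf{v}}
=\E\,e^{-|k|^2T}
=\E\,e^{i\im(2k\sqrt T\,w)} .
\end{equation}
The second equality is the Gaussian average over $\mathbf{v}$ at fixed $\mathbf{u}$. The third is the same average over $w\in\mathbb{C}=\mathbb{R}^2$. Every real linear form on $\mathbb{C}$ is $x\mapsto\im(kx)$ for some $k$. Thus $X_f$ and $2\sqrt T\,w$ have the same characteristic function, and therefore the same distribution.

\subsection{Density and mean of the spacing}

By Eq.~\eqref{key}, $R\eqd(4T|w|^2)^{1/4}$. The variable $2T$ is chi-squared with $f$ degrees of freedom, so $T$ has density $t^{f/2-1}e^{-t}/\Gamma(f/2)$. The variable $|w|^2$ is exponential with mean one. By independence,
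\begin{equation}\label{moments}
\E R^m=2^{m/2}\,\Gamma(1+m/4)\,\frac{\Gamma(f/2+m/4)}{\Gamma(f/2)}\qquad(m\ge0),
\end{equation}
and $m=1$ gives the value of $C_f$ in Eq.~\eqref{const}.

Given $T=t$, the probability that $(4T|w|^2)^{1/4}$ exceeds $r>0$ is $e^{-r^4/(4t)}$, so its conditional density is $(r^3/t)\,e^{-r^4/(4t)}$. The density of $R$ is therefore
\begin{equation}\label{density}
q(r)=\frac{r^3}{\Gamma(f/2)}\int_0^\infty t^{f/2-1}e^{-t-r^4/(4t)}\,\frac{dt}{t}
=\frac{2^{2-f/2}}{\Gamma(f/2)}\,r^{f+1}K_{f/2-1}(r^2).
\end{equation}
The last step is the substitution $t=\frac12r^2e^y$. It turns $t+r^4/(4t)$ into $r^2\cosh y$, and so by Eq.~\eqref{Kdef} the integral is $2(r^2/2)^{f/2-1}K_{f/2-1}(r^2)$. Finally, $R/C_f$ has density $C_f\,q(C_fs)$, which is Eq.~\eqref{main}. \hfill$\square$

\end{document}
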